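# Pre-screening for invariant prediction: how many variables must be kept?

Claude

*Autonomous unpublished manuscript*

## Contents

Introduction
1. Invariant prediction and pre-screening
2. Pre-screening by a random walk
3. Can any method do better?
4. Links with other methods

Bibliography
Appendices

## Introduction

A geneticist looking for the direct causes of a trait may have measured thousands of candidates. Invariant prediction [Peters et al., 2016] approaches this problem by testing sets of candidates for a relationship with the response that is stable across experiments. There are too many sets to test, so one first discards most variables, hoping to keep all the causes. This step is delicate. Some candidates are *effects* of the response, and they can hide its causes from a regression.

The essay *New advances in causal inference*, cited below as [NACI], studies this step in its Theorem 3.2 and Corollary 3.4, using a variant of the Lasso. With $s$ causes, $p$ covariates and $n$ observations, it needs causal coefficients of order $s\sqrt{\log p/n}$ when all covariates are independent of the noise. Once a single covariate depends on the noise, its threshold no longer tends to zero with $n$. It gives no bound on the number of variables kept.

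We improve this result in three ways, under bounds on the covariance matrix of the data.

* A polynomial-time method keeps all the causes once their coefficients are of order $\sqrt{s\log p/n}$. The other covariates may depend on the noise. We assume neither faithfulness nor any particular form of intervention on the covariates.
* The number of variables kept does not depend on $p$. We prove that its logarithm is the smallest possible, up to a universal constant factor. For well-conditioned covariates and polynomially many causes of strength $b$, this number is $\exp(\Theta(\log^2(1/b)))$.
* The factor $\sqrt s$ in the threshold cannot be replaced by a smaller power of $s$, whatever method is used.

Section 1 sets up the problem. Section 2 gives the method and its guarantee (Theorem 2.1), and Section 3 gives the two lower bounds (Theorems 3.3 and 3.4). Section 4 compares the results with earlier work. Throughout, $c$ and $C$ are positive universal constants which may change between appearances.

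## Section 1. Invariant prediction and pre-screening

We first describe the model and the difficulty faced by the Lasso, and then state our conditions.

### 1.1 The model

In each environment $e\in\mathcal E$ there is a response $Y^e$ and a row vector $X^e\in\mathbb R^p$. A set $S\subseteq\{1,\dots,p\}$ is *invariant* if, for some $\gamma$ supported in $S$,
$$Y^e=X^e\gamma+\epsilon^e,\qquad \epsilon^e\perp\!\!\!\perp X^e_S,$$
and the law of $\epsilon^e$ does not depend on $e$. The set of causes $S^*$ is invariant, with coefficient vector $\gamma^*$ of support $S^*$.

We have $n$ independent observations, $n_e$ of them from environment $e$. All variables have mean zero; otherwise one can difference pairs of observations within each environment. Giving $Y$ the index $0$, let
$$\Sigma=\sum_{e\in\mathcal E}\frac{n_e}{n}\operatorname{Cov}(Y^e,X^e),\qquad \beta^S=\Sigma_{SS}^{-1}\Sigma_{S0}.$$
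We extend $\beta^S$ by zeros outside $S$. Invariance gives $\gamma^*=\beta^{S^*}$ whenever the inverse exists. The task of pre-screening is to find a small set $B\supseteq S^*$.

### 1.2 What the invariant Lasso guarantees

Theorem 3.2 of [NACI] takes covariates bounded by $M_0$, Gaussian noise of variance $\sigma^2$ and a compatibility constant $\phi$. For penalty level $t$, it bounds the $\ell_1$ error of the Lasso on $S^*$ by $3t|S^*|/(2\phi^2)$. Screening follows if every causal coefficient exceeds this bound.

Put $x=t^2/(8|\mathcal E|^2M_0^2\sigma^2)$. If some covariate depends on the noise, the bound given there on the failure probability is at least $2\{e^{-x}(1+e^{-x})\}^n$. This exceeds one unless $t>1.9|\mathcal E|M_0\sigma$, however large $n$ is.

The difficulty is not caused by the proof. Take independent standard normal $X_1,\epsilon,\xi$, and set
$$Y=X_1+\epsilon,\qquad X_2=\tfrac12(X_1+Y+\xi).$$
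The KKT conditions show that the population Lasso is $(0,(1-2t/3)_+)$. It omits the only cause at every penalty level. More generally, if the environments are identical and Gaussian then every set is invariant, so $\gamma^*$ cannot be estimated consistently. We therefore screen without estimating it.

### 1.3 Admissible sets

Fix $0<\lambda\le\Lambda$, $v>0$, $b>0$, $M\ge1$ and an integer $s\ge1$. We assume that
$$\Sigma_{00}\le v,\qquad \|Y^e\|_{\psi_2}\le M\sqrt v,\qquad \|X_j^e\|_{\psi_2}\le M\sqrt\Lambda\quad\text{for all }e,j,\tag{1.1}$$
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. This covers bounded covariates with Gaussian noise. We call $S$ *regular* if

(i) $|S|\le s$ and the eigenvalues of $\Sigma_{SS}$ lie in $[\lambda,\Lambda]$;

(ii) $\sum_{j=1}^p\Sigma_{0j}^2\le\Lambda v$, and $\sum_{j=1}^p\Sigma_{ij}^2\le\Lambda^2$ for every $i\in S$.

We call $S$ *admissible* if, in addition,

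(iii) $|\beta_j^S|\ge b$ for every $j\in S$.

If the whole covariate block of $\Sigma$ has eigenvalues in $[\lambda,\Lambda]$, then every set of size at most $s$ is regular. Regularity itself allows any collinearity among the covariates outside $S$.

The scale-free parameters are $s$ and
$$\kappa=\frac\Lambda\lambda,\qquad \rho=\frac{v}{\lambda b^2}.$$
An admissible set satisfies $\lambda|S|b^2\le\lambda\|\beta^S\|_2^2\le v$, so we may and do take $s\le\rho$. Define
$$\Phi(x,y)=x\log\Big(1+\frac yx\Big)+y\log\Big(1+\frac xy\Big),\qquad \bar s=\min(s,\sqrt\kappa),\qquad \ell=\log\frac{e\rho}{\bar s},$$
and
$$d=\ell\sqrt\kappa,\qquad \Psi=\log(e\rho)+\Phi(s,d).\tag{1.2}$$
Appendix 1 lists the elementary properties of $\Phi$ that we use.

We will show that the number of variables one must keep is $e^{\Theta(\Psi)}$. We always have $\Psi\le C\sqrt\kappa\,\log(e\rho)\log(es)$. For fixed $\kappa$,
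$$\Psi\asymp\log(e\rho)\,\log\Big(2+\frac{s}{\log(e\rho)}\Big).$$

## Section 2. Pre-screening by a random walk

A cause may be uncorrelated with $Y$, but it must be joined to $Y$ by a chain of correlated variables. In Section 2.1 we use a random walk to follow such chains. Sections 2.2 and 2.3 show that the walk visits every cause often enough, and Section 2.4 gives two consequences.

### 2.1 The method

Divide $Y$ by $\sqrt v$ and $X$ by $\sqrt\Lambda$. Until the end of Section 2.3 we therefore have
$$v=\Lambda=1,\qquad\lambda=1/\kappa,\qquad b^2=\kappa/\rho.$$
Given a threshold $\tau$ and a budget $q$, we proceed as follows.

**Step 1:** Form the pooled sample second-moment matrix $\widehat\Sigma$. Set its entries of absolute value below $\tau$ to zero, and call the result $\widetilde\Sigma$.

**Step 2:** For $0\le i\le p$ and $1\le j\le p$, let
$$P_{ij}=\widetilde\Sigma_{ij}^2\Big/\sum_{k=1}^p\widetilde\Sigma_{ik}^2,\qquad P_{i0}=0,$$
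with $0/0=0$. Compute the scores $w_j=\sum_{t\ge0}2^{-t}(P^t)_{0j}$.

**Step 3:** Return $B_q=\{j\ge1:w_j\ge1/q\}$.

This is personalized PageRank [Page et al., 1999], started at $Y$, on the squared entries of a thresholded covariance matrix [Bickel and Levina, 2008]. We have $w_0=1$ and $\sum_{j\ge1}w_j\le1$, so $|B_q|\le q$. The scores solve one linear system, and the total cost is $O(np^2+p^3)$ operations.

**Theorem 2.1.** *There are universal constants $C_1,C_2$ such that the following holds. Assume (1.1), fix $\alpha\in(0,1)$, and take*
$$\tau=C_1M^2\sqrt{\frac{\log(2p/\alpha)}{n}},\qquad q\ge e^{C_2\Psi}.$$
*If*
$$n\ge144\,C_1^2M^4\kappa^2s\rho\log(2p/\alpha),\tag{2.1}$$
*then with probability at least $1-\alpha$ the set $B_q$ contains every admissible set. In particular, it then contains $S^*$ if $S^*$ is admissible.*

In the original units, (2.1) is the beta-min condition
$$b\ge12\,C_1M^2\kappa\sqrt{\frac{v\,s\log(2p/\alpha)}{\lambda n}}.$$
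The scores do not depend on $s$, $\lambda$ or $b$, so one ranking serves for all their values.

### 2.2 Decay of regression coefficients

Fix a non-empty admissible set $S$ and put $V=S\cup\{0\}$. Condition (2.1) says that
$$\tau\le\frac1{12\kappa\sqrt{s\rho}}.\tag{2.2}$$
For $i,j\in V$, define $K_{ij}=\Sigma_{ij}\mathbb 1[|\Sigma_{ij}|\ge2\tau]$. Since $0\preceq\Sigma_{VV}\preceq2I$, we have $\|K-I\|\le1+2\tau(s+1)\le2$ in operator norm. Hence every block of $K$ with disjoint row and column sets has norm at most $2$.

The next lemma uses the exponential weights of Combes and Thomas [1973] and Agmon [1982]. The decay length $\sqrt\kappa$ to which it leads is familiar from inverses of band matrices [Demko et al., 1984].

**Lemma 2.2.** *Let $\varphi\in\mathbb R^V$ have $\varphi_0=0$, and put $E_{ij}=K_{ij}(\cosh(\varphi_i-\varphi_j)-1)$. If $\|E\|\le1/(8\kappa)$, then*
$$\sum_{j\in V}e^{2\varphi_j}\le9\rho.$$

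*Proof.* Let $g=(-1,\beta^S_S)\in\mathbb R^V$. Then $\|g\|_2^2\le1+\kappa\le2\kappa$, and so $\|g\|_1\le2\sqrt{s\kappa}$. For $j\in S$ the normal equations give $(\Sigma_{VV}g)_j=0$. As $|g_j|\ge\sqrt{\kappa/\rho}$,
$$|(Kg)_j|\le2\tau\|g\|_1\le4\tau\sqrt{s\rho}\,|g_j|.$$

Put $\psi_j=e^{\varphi_j}-1$, $u_j=\psi_jg_j$ and $f_j=e^{\varphi_j}g_j$, so that $f=u+g$. The identity
$$\psi_i\psi_j=\tfrac12(\psi_i^2+\psi_j^2)-e^{\varphi_i+\varphi_j}\big(\cosh(\varphi_i-\varphi_j)-1\big)$$
and the fact that $\psi_0=0$ give
$$u^\top Ku=\sum_{j\in S}\psi_j^2g_j(Kg)_j-f^\top Ef\le4\tau\sqrt{s\rho}\,\|u\|_2^2+\frac{\|f\|_2^2}{8\kappa}.$$
Since $u_0=0$, we also have $u^\top Ku\ge(1/\kappa-2\tau s)\|u\|_2^2$. By (2.2) and $s\le\rho$, it follows that $\|u\|_2^2/(2\kappa)\le\|f\|_2^2/(8\kappa)$.

Thus $\|u\|_2\le\|f\|_2/2$, and so $\|f\|_2\le2\|g\|_2$. This gives $b^2\sum_{j\in S}e^{2\varphi_j}\le8\kappa$. Dividing by $b^2$ and adding the term $j=0$ proves the claim. □

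### 2.3 Bounding the scores from below

The matrix $K$ need not be banded. However, the scores satisfy an inequality which makes it nearly block-banded once the variables are suitably grouped by score. Lemma 2.2 then limits the number and sizes of the groups.

**Proposition 2.3.** *Suppose $w\in(0,\infty)^V$ satisfies*
$$\sum_{i\in V}K_{ij}^2w_i\le16w_j\qquad\text{for all }j\in S.\tag{2.3}$$
*Then $\min_{j\in V}w_j\ge e^{-C_2\Psi}w_0$ for a universal constant $C_2$.*

*Proof.* **Step 1: forming layers.** Let $z_0=\min_Vw$ and $U_0=\{i:w_i=z_0\}$. Define recursively
$$z_{a+1}=6400(1+|U_a|)z_a,\qquad U_{a+1}=\{i\in V:z_a<w_i\le z_{a+1}\}.$$
Let $D$ be the index with $0\in U_D$. If $D=0$ we are done. Otherwise, merge all later layers into $U_D$. For $r\ge2$ and $a+r\le D$, inequality (2.3) gives
$$\sum_{j\in U_a}\sum_{i\in U_{a+r}}K_{ij}^2\le\frac{16|U_a|z_a}{z_{a+r-1}}\le400^{1-r}.$$

Now reverse the labels, writing $V_a=U_{D-a}$ and $k_a=|V_a|$. Then $0\in V_0$ and $V_D\neq\emptyset$. Using the bound $2$ for adjacent layers, we have
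$$\|K_{V_aV_{a+r}}\|\le2\cdot20^{1-r}\qquad(r\ge1).\tag{2.4}$$
Since $w_0\le z_D$, we also have
$$\log\frac{w_0}{z_0}\le\sum_{a=0}^D\log\big(6400(1+k_a)\big).\tag{2.5}$$

**Step 2: choosing the weight.** The weight will grow slowly at occupied layers and accelerate through empty ones. For $0\le a\le D$, let $\nu(a)=a-\max\{a'\le a:k_{a'}>0\}$. Define
$$F_0=0,\qquad F_{a+1}=F_a+\tfrac1{10}\min\big(1,\,2^{\nu(a)}/\sqrt\kappa\big),$$
and put $\varphi_j=F_a$ for $j\in V_a$.

If $k_a>0$ then $\nu(a+i)\le i$, and hence $F_{a+r}-F_a\le\frac1{10}\min(r,2^r/\sqrt\kappa)$. Since $\cosh x-1\le x^2e^x/2$ for $x\ge0$,
$$\cosh(F_{a+r}-F_a)-1\le\frac{4.5^r}{200\kappa}.$$
The diagonal blocks of $E$ vanish. The norm of each other block diagonal is the largest norm of a block on it. By (2.4),
$$\|E\|\le2\sum_{r\ge1}2\cdot20^{1-r}\,\frac{4.5^r}{200\kappa}<\frac1{8\kappa}.$$
Lemma 2.2 therefore yields
$$\sum_{a=0}^Dk_ae^{2F_a}\le9\rho.\tag{2.6}$$

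**Step 3: counting layers.** Call $a\in\{0,\dots,D\}$ *slow* if $2^{\nu(a)}\le\sqrt\kappa$, and *fast* otherwise. Occupied layers, including layer $D$, are slow. Each fast index adds $1/10$ to $F_D$, so by (2.6) there are at most $5\log(9\rho)$ fast indices.

Assign each slow index $a'$ to the occupied layer $a'-\nu(a')$. An occupied layer $a$ then receives the indices $a,\dots,a+h_a-1$ for some $h_a\ge1$. Writing $x_a=2^{h_a}-1$, we have
$$1\le x_a\le2\sqrt\kappa,\qquad F_{a+h_a}-F_a=\frac{x_a}{10\sqrt\kappa}.$$
Since $\log(1+x_a)+\log(1+k_a)\le2\Phi(k_a,x_a)$, inequality (2.5) becomes
$$\log\frac{w_0}{z_0}\le C\log(e\rho)+C\sum_{a:k_a>0}\Phi(k_a,x_a).\tag{2.7}$$

For integers $t\ge0$, let $A_t=\{a:k_a>0,\ t\le F_a<t+1\}$. The intervals $[F_a,F_{a+h_a})$ with $a\in A_t$ are disjoint and lie in $[t,t+6/5)$. Together with (2.6), this gives
$$\sum_{a\in A_t}x_a\le12\sqrt\kappa,\qquad\sum_{a\in A_t}k_a\le9\rho e^{-2t}.$$

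We now use the superadditivity of $\Phi$. Let $T=\lceil\ell\rceil\le2\ell$. As $\sum_ak_a\le2s$, the sets $A_t$ with $t<T$ together contribute at most
$$\Phi(2s,12T\sqrt\kappa)\le24\,\Phi(s,d)$$
to the sum in (2.7).

For $t=T+i$ with $i\ge0$, we have $\rho e^{-2t}\le\bar se^{-2i}$. So $A_t$ contributes at most
$$12\,\Phi(\bar se^{-2i},\sqrt\kappa)\le12\,\bar se^{-2i}\big(1+2i+\log(1+\sqrt\kappa/\bar s)\big).$$
Because $\bar s\le\sqrt\kappa$, the sum of these bounds over $i$ is at most $C\bar s\log(1+\sqrt\kappa/\bar s)\le C\Phi(s,d)$. The right side of (2.7) is thus at most $C\Psi$. □

*Proof of Theorem 2.1.* We use Bernstein's inequality [Vershynin, 2018, Section 2.8]. It states that the average of $n$ independent centred variables of sub-exponential norm at most $L$ exceeds $t\le L$ in absolute value with probability at most $2e^{-cnt^2/L^2}$. Products of our coordinates have sub-exponential norm at most $CM^2$ after centring. For $C_1$ large enough, a union bound therefore gives
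$$\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\tau/2$$
with probability at least $1-\alpha$. We work on this event, which does not depend on $S$.

Every entry satisfies $|\widetilde\Sigma_{ij}|\le2|\Sigma_{ij}|$. By regularity, the denominator of $P_{ij}$ is at most $4$ for $i\in V$. If $|\Sigma_{ij}|\ge2\tau$, then $|\widetilde\Sigma_{ij}|\ge\frac34|\Sigma_{ij}|$. Hence $P_{ij}\ge K_{ij}^2/8$ for $i\in V$ and $j\in S$. Since $w_j=\frac12\sum_iw_iP_{ij}$ for $j\ge1$, the scores satisfy (2.3).

For $j\in S$ we have $\sum_{i\in V}K_{ij}^2\le2$, so (2.3) remains true after adding any $\varepsilon>0$ to every score. Apply Proposition 2.3 and let $\varepsilon\to0$. This gives $w_j\ge e^{-C_2\Psi}\ge1/q$ for all $j\in S$. □

### 2.4 Consequences

Theorem 3.2 of [NACI] bounds an error without any beta-min condition. Part (i) below is our counterpart. For part (ii), suppose we have a level $\alpha$ test of invariance for each set. Let $\widehat S(A)$ be the intersection of the accepted subsets of $A$ of size at most $s$.

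**Corollary 2.4.** *Assume the conditions of Theorem 2.1.*

*(i) If $S^*$ is regular, then $\|\gamma^*_{S^*\setminus B_q}\|_2\le b\sqrt{s\kappa}$ with probability at least $1-\alpha$.*

*(ii) If $S^*$ is admissible, then $\widehat S(\{1,\dots,p\})\subseteq\widehat S(B_q)\subseteq S^*$ with probability at least $1-2\alpha$.*

*Proof.* (i) Start from $S=S^*$. While some $j\in S$ has $|\beta_j^S|<b$, delete it. Each deletion raises the pooled residual variance by at most $\Lambda b^2$. The total rise is at least $\lambda\|\gamma^*-\beta^S\|_2^2$, so the final set satisfies $\|\gamma^*-\beta^S\|_2^2\le s\kappa b^2$. This set is empty or admissible. It therefore lies in $B_q$ with probability at least $1-\alpha$.

(ii) Both inclusions hold whenever $S^*\subseteq B_q$ and $S^*$ is accepted. □

So, with high probability, screening loses none of the discoveries made by searching all sets of size at most $s$. It needs no sample splitting.

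## Section 3. Can any method do better?

We now show that the budget and the beta-min condition in Theorem 2.1 are essentially forced. The lower bounds allow unlimited computation and full use of the environment labels. They hold even when $S^*$ is identifiable.

### 3.1 A reduction to one environment

Let $\mathcal G$ be the set of positive definite $\Sigma$ with $\Sigma_{00}\le v$ whose covariate block has all eigenvalues in $[\lambda,\Lambda]$. For even $n$, let $\mathcal M$ consist of the models such that

* there are two centred Gaussian environments, with $n/2$ observations each;
* the pooled covariance lies in $\mathcal G$;
* $S^*$ is admissible and is the only invariant set.

These models satisfy (1.1) with a universal $M$. A possibly randomized screening method is *valid* if $\mathbb P(S^*\subseteq B)\ge1/2$ throughout $\mathcal M$. Its *size* is $N=\sup_{\mathcal M}\mathbb E|B|$. Write $\mathbb P_\Sigma$ for the law of the data when both environments have covariance $\Sigma$.

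**Lemma 3.1.** *Let $\Sigma\in\mathcal G$, and let $S$ be non-empty and admissible for $\Sigma$. Every valid method satisfies $\mathbb P_\Sigma(S\subseteq B)\ge1/2$ and $\mathbb E_\Sigma|B|\le N$.*

*Proof.* See Appendix 2. □

In particular, $N$ is at least half the size of the union of the admissible sets of any $\Sigma\in\mathcal G$. By rescaling $X$ and $Y$, we may choose $\lambda$ and $v$ freely in each construction, with $\Lambda=\kappa\lambda$ and $b^2=v/(\lambda\rho)$.

### 3.2 A tree of regressions

Take integers $L,\Delta\ge1$, a power of two $k$, and $\mu>0$. Put
$$r=e^{-\mu},\qquad\delta^2=\frac{(1-r)^2}{r},\qquad\theta_t=\frac{r^t}{1+r}.$$
We will use the inequalities
$$\delta\ge\mu,\qquad\frac{1-r}{\delta^2}\le\frac1\mu,\qquad\theta_t\ge\tfrac12e^{-L\mu}\quad(t\le L).\tag{3.1}$$

Consider a rooted tree of depth $L$ in which each non-leaf vertex has $\Delta$ *bundles* of $k$ children. Give the vertices independent centred normal variables $Z_x$, of variance $1-r$ at the root and leaves and variance $1$ elsewhere. Let $Y=Z_{\rm root}$.

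Let $H$ be a $k\times k$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=kI$. For each bundle, with parent $x$ and children $y_1,\dots,y_k$, introduce the $2k$ covariates
$$X_{i,\pm}=\frac1{\sqrt k}\Big(Z_x\pm\sum_{a=1}^kH_{ia}Z_{y_a}\Big)+\delta\xi_{i,\pm},\qquad1\le i\le k,$$
where all the $\xi$ are independent standard normal variables. A choice of signs will select one child. This use of Hadamard codewords as addresses is borrowed from quantum query complexity [Bernstein and Vazirani, 1997; Ambainis and de Wolf, 2014].

**Lemma 3.2.** *The covariance of $X$ has eigenvalues in $[\delta^2,2\Delta+2+\delta^2]$. For each leaf $y$ there is a set $S_y$, consisting of $k$ covariates from each of the $L$ bundles on the path to $y$, with the following properties.*

*(i) In the regression of $Y$ on $X_{S_y}$, each covariate at level $t$ has coefficient $\theta_t/\sqrt k$.*

*(ii) The residual $R$ of this regression has $\operatorname{Cov}(R,Z_y)=(1-r)\theta_L$.*

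*(iii) The sets $S_y$ together contain at least $(k\Delta)^L$ covariates.*

*Proof.* Write $X^\top=GZ+\delta\xi$. The columns of $G$ for a parent and its child are orthogonal because both signs occur. The columns for two children in one bundle are orthogonal because $H^\top H=kI$. Thus $G^\top G$ is diagonal with entries at most $2\Delta+2$, which gives the eigenvalue bounds.

Let $x_0,\dots,x_L=y$ be the path to $y$. If $x_t$ is child $a$ of its bundle, take for each $i$ the covariate with sign $-H_{ia}$. The vectors $o_{a'}=(H_{ia}H_{ia'}/\sqrt k)_{i\le k}$ form an orthonormal basis. The vector of chosen covariates is
$$(Z_{x_{t-1}}-Z_{x_t})\,o_a-\sum_{a'\ne a}Z_{y_{a'}}o_{a'}+\delta\xi.$$
Its coordinate along $o_a=k^{-1/2}(1,\dots,1)$ is $W_t=Z_{x_{t-1}}-Z_{x_t}+\delta\xi_t'$, with $\xi_t'$ standard normal. The other coordinates, over all levels, are jointly independent of $(Y,W_1,\dots,W_L)$.

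Put $R=Y-\sum_{t=1}^L\theta_tW_t$. Our choice of variances gives $\operatorname{Cov}(R,Z_{x_t})=(1-r)\theta_t$ for every $0\le t\le L$. Therefore
$$\operatorname{Cov}(R,W_t)=(1-r)(\theta_{t-1}-\theta_t)-\delta^2\theta_t=0.$$
So $R$ is the residual, which proves (i) and (ii). For (iii), each of the $(k\Delta)^L/k$ bundles at the last level contributes at least $k$ covariates. □

### 3.3 The number of variables which must be kept

**Theorem 3.3.** *Let $\kappa\ge2$, $\rho\ge e^{10}$ and $1\le s\le\rho$, and let $p$ be sufficiently large in terms of these. For every even $n$, every valid method has size $N\ge e^{c\Psi}$.*

*Proof.* We use two models, padding each with independent covariates of variance $\lambda$.

First let $Y$ be the sum of $\lfloor\rho\rfloor$ independent standard normal variables, all but one of which are covariates. With $\lambda=b=1$ and $v=\rho$, each of these covariates forms an admissible singleton. Hence $N\ge(\rho-2)/2\ge\sqrt\rho$. As this also gives $N\ge2$, it remains to show that $\log(2N)\ge c\Phi(s,d)$.

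We begin by reducing $s$. Let $s_1=\min\{s,(\rho\sqrt\kappa)^{1/2}\}$. Then
$$\log(e\rho/s_1)\ge\ell/2,\qquad\Phi(s_1,d)\ge c\Phi(s,d).\tag{3.2}$$
The first inequality follows by treating the cases $\bar s=s$ and $\bar s=\sqrt\kappa$ separately. For the second, we may suppose $s_1<s$. Then $x=\rho/\sqrt\kappa>1$ and $\bar s=\sqrt\kappa$, so (A.2) gives
$$\Phi(s,d)\le\sqrt\kappa\,\Phi(x,\log(ex))\le C\sqrt\kappa\,\Phi(\sqrt x,\log(ex))=C\Phi(s_1,d).$$

Now put
$$s'=\max(1,\lfloor e^{-10}s_1\rfloor),\qquad h=\tfrac12\log\frac{\rho}{4s'},\qquad d'=\tfrac12h\sqrt{\kappa-1}.$$
We have $cs_1\le s'\le s_1$ and $\rho/s'\ge e^{10}$. Hence $h\ge\max(4,c\ell)$ and $d'\ge\max(2,cd)$. By (3.2), $\Phi(s',d')\ge c\Phi(s,d)$.

Use the tree with
$$L=\min(s',\lfloor d'/2\rfloor),\qquad\mu=h/L,\qquad\Delta=\lfloor(d'/L)^2\rfloor,$$
and with $k$ the largest power of two not exceeding $s'/L$. Take $\lambda=\delta^2$ and $v=1-r$. By Lemma 3.2 and (3.1), the largest eigenvalue divided by $\lambda$ is at most $1+4\Delta/\mu^2\le\kappa$. Each $S_y$ has size $kL\le s$, and
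$$b^2\le\frac1{\mu\rho}=\frac{Le^{-2h}}{4hs'}\le\frac{e^{-2L\mu}}{4k}\le\frac{\theta_L^2}{k}.$$
So every $S_y$ is admissible, and $2N\ge(k\Delta)^L$.

Finally, let $m=\min(s',d')$ and $z=\max(s',d')/m$. Then $m/4\le L\le m$ and $k\Delta\ge4$. As $d'/L\ge2$, we also have
$$k\Delta\ge\frac{s'}{2L}\cdot\frac{d'^2}{2L^2}\ge\frac{s'd'}{2L^2}\ge\frac z2.$$
Thus $(k\Delta)^2\ge2z\ge1+z$. By (A.1),
$$\log(2N)\ge\tfrac18m\log(1+z)\ge c\Phi(s',d')\ge c\Phi(s,d).\qquad\square$$

Together, Theorems 2.1 and 3.3 show that under (2.1) the smallest size of a valid method is $e^{\Theta(\Psi)}$, with universal constants, throughout this range of $(s,\kappa,\rho)$.

For example, [NACI] considers $|S^*|=O(\log p)$ with a screening set of similar order. If $s\asymp\rho\asymp\log p$ and $\kappa\ge2$ is fixed, the best possible size is $\exp(\Theta((\log\log p)^2))$. This is smaller than every power of $p$, but larger than every power of $\log p$.

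### 3.4 The necessary signal strength

The factor $s$ in (2.1) arises because a cause can spread weak correlations over many other causes whose identities are unknown.

**Theorem 3.4.** *Let $s\ge8$, $\kappa\ge6$ and $\zeta=24/\sqrt\kappa$. Suppose that $\rho\ge250s^{1+\zeta}$ and $p\ge16s^2$. If*
$$n\le\frac{\rho\,s^{1-\zeta}}{500\log s},$$
*then every valid method has size $N\ge p/48$.*

*Proof.* Put $L=\lceil\log_2s\rceil$, $m=\lfloor(s-1)/L\rfloor$ and $\mu=1/L+6/\sqrt\kappa$. Then
$$L\le2\log s,\qquad m\ge\frac{s}{2L},\qquad e^{2L\mu}\le e^2s^\zeta,\qquad\rho\ge32se^{2L\mu}.\tag{3.3}$$

Take $m$ independent copies of the tree with $k=1$ and $\Delta=2$. Let $Y$ be the sum of their root variables divided by $\sqrt m$. This uses fewer than $8s^2$ covariates. Let the remaining ones, indexed by $J$, be independent $N(0,\delta^2)$, and note that $|J|\ge p/2$. Call this model $\mathbb P_0$, and take $\lambda=\delta^2/2$ and $v=1-r$.

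For a choice $y=(y_1,\dots,y_m)$ of one leaf in each copy, define
$$T_y=\bigcup_aS_{y_a},\qquad U_y=\frac{1}{\sqrt{m(1-r)}}\sum_aZ_{y_a},\qquad\eta=\frac{\sqrt{2/\rho}}{\theta_L}.$$
By (3.1) and (3.3), we have $\eta^2\le8e^{2L\mu}/\rho\le1/4$ and $b^2\le2L/\rho$. It follows that the regression of $Y$ on $X_{T_y}$ has all coefficients at least $\theta_L/\sqrt m\ge2b$.

For $j\in J$, let $\mathbb P_{j,y}$ be the model obtained by replacing $X_j$ with
$$\delta\big(\eta U_y+\sqrt{1-\eta^2}\,\xi_j\big),$$
where $\xi_j$ is an independent standard normal variable. The new $X_j$ has correlation at most $\eta\le1/2$ with any linear combination of the other covariates. So in all these models the eigenvalues lie in $[\delta^2/2,\frac32(6+\delta^2)]$. The ratio of these endpoints is at most $3+18/\mu^2\le\kappa$, so all the covariances lie in $\mathcal G$.

We claim that $T_y\cup\{j\}$, which has size $mL+1\le s$, is admissible under $\mathbb P_{j,y}$. By Lemma 3.2(ii), the coefficient of $X_j$ is
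$$\frac{\delta\eta\sqrt{1-r}\,\theta_L}{\operatorname{Var}(X_j\mid X_{T_y})}=\frac{\delta^2b}{\operatorname{Var}(X_j\mid X_{T_y})}\in[b,\tfrac43b].$$
The regression of $X_j$ on $X_{T_y}$ explains variance at most $\delta^2\eta^2$, so its coefficient vector has norm at most $\eta$. Adding $X_j$ therefore changes each other coefficient by at most $\frac43b\eta<b$. This proves the claim.

Let $\mathbb Q_j$ be the average of $\mathbb P_{j,y}$ over $y$. Lemma 3.1 gives $\mathbb Q_j(j\in B)\ge1/2$. We compare $\mathbb Q_j$ with $\mathbb P_0$ by the second-moment method, as in sparse detection [Ingster et al., 2010]. For this purpose we adjoin the latent variables $Z$ to the observations.

By Mehler's formula, the likelihood ratio of one observation is $\sum_{i\ge0}\eta^i\mathsf h_i(U_y)\mathsf h_i(X_j/\delta)$, where the $\mathsf h_i$ are the orthonormal Hermite polynomials. If $y$ and $y'$ agree in $O$ positions, then $\operatorname{Corr}(U_y,U_{y'})=O/m$. The two likelihood ratios then have inner product $(1-\eta^2O/m)^{-1}$ under $\mathbb P_0$.

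The bound on $n$ and (3.3) give $2n\eta^2\le m$. For independent uniform $y,y'$, we have $O\sim\operatorname{Bin}(m,2^{-L})$ with $m\le2^L$. Hence
$$\mathbb E_0\Big(\frac{d\mathbb Q_j}{d\mathbb P_0}\Big)^2=\mathbb E\,(1-\eta^2O/m)^{-n}\le\mathbb E\,e^{O}\le e^{e-1}<6.$$
By the Cauchy–Schwarz inequality, $\mathbb P_0(j\in B)\ge1/24$. Summing over $J$ gives $\mathbb E_0|B|\ge p/48$. Since $T_y$ is admissible under $\mathbb P_0$, Lemma 3.1 completes the proof. □

Take $\rho$ polynomial in $s$, and $\log p$ a sufficiently large power of $\log s$. Given any $a<1$, a large enough fixed $\kappa$ then shows that $s$ cannot be replaced by $s^a$ in (2.1). For $\kappa=\log^2s$, the necessary and sufficient sample sizes are both $s\rho$ up to logarithmic factors. We have not determined the best power of $\kappa$ or the best logarithmic factor in (2.1).

## Section 4. Links with other methods

Our hypotheses and those of [NACI] are not nested. We drop the compatibility condition, boundedness and Gaussian noise. In their place we assume regularity, and our threshold involves the variance of $Y$ rather than that of the noise. Some control of $\kappa$ is unavoidable for a dimension-free bound, since the lower bound in Theorem 3.3 diverges with $\kappa$ even when $s=1$.

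Sure screening goes back to Fan and Lv [2008], who assume that relevant variables are marginally correlated with the response. Bühlmann et al. [2010] use partial faithfulness instead. Jin et al. [2014], Ke and Yang [2017] and He et al. [2018] use thresholded covariance graphs to find marginally weak variables, and are the closest statistical precedents for our method. Their target is the support of the regression on *all* covariates, which need not contain $S^*$, as Section 1.2 shows. The failure of penalized least squares under endogeneity is discussed by Fan and Liao [2014].

Kelner et al. [2023, Lemma 2.4] prove a dimension-free bound for a related problem, that of locating the variables responsible for $s$-sparse approximate linear dependencies. Their iterative peeling finds at least one new member of each dependency per round, and keeps at most $(7s)^{2s+1}$ variables per small eigenvalue. Proposition 2.3 treats whole layers at once, which is why our exponent grows only logarithmically in $s$ for fixed $\kappa$ and $\rho$.

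Other work estimates $S^*$ itself under identification conditions. For general interventions, Fan et al. [2024] search over supports and Zhang et al. [2026] use mixed-integer programming. Gu et al. [2025] prove that the problem is NP-hard, and give an efficient method under further structural conditions. The efficient methods of Rothenhäusler et al. [2019] and Wang et al. [2024] assume additive interventions. Theorem 2.1 needs no such conditions, so it can be used ahead of a search over supports. Conversely, Theorem 3.3 shows that identifiability alone does not allow a smaller screening set. A further assumption, such as a quantitative difference between the environments, is required.

## Bibliography

[NACI] *New advances in causal inference*. Part III Essay.

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

A. Ambainis and R. de Wolf. How low can approximate degree and quantum query complexity be for total Boolean functions? *Comput. Complexity*, 23, 2014.

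E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 26, 1997.

P. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 36, 2008.

P. Bühlmann, M. Kalisch, and M. Maathuis. Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika*, 97, 2010.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

S. Demko, W. Moss, and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

J. Fan, C. Fang, Y. Gu, and T. Zhang. Environment invariant linear least squares. *Ann. Statist.*, 52, 2024.

J. Fan and Y. Liao. Endogeneity in high dimensions. *Ann. Statist.*, 42, 2014.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*, 70, 2008.

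Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

K. He, J. Kang, H. G. Hong, J. Zhu, Y. Li, H. Lin, H. Xu, and Y. Li. Covariance-insured screening. arXiv:1805.06595, 2018.

Y. Ingster, A. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 4, 2010.

J. Jin, C.-H. Zhang, and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.*, 15, 2014.

Z. T. Ke and F. Yang. Covariate assisted variable ranking. arXiv:1705.10370, 2017.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

L. Page, S. Brin, R. Motwani, and T. Winograd. The PageRank citation ranking: bringing order to the web. Technical report, Stanford InfoLab, 1999.

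J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B*, 78, 2016.

D. Rothenhäusler, P. Bühlmann, and N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Ann. Statist.*, 47, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, Y. Hu, P. Bühlmann, and Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.

X. Zhang, R. Mazumder, and A. Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.

## Appendices

### 1 Properties of Φ

The function $\Phi(x,y)$ is $x+y$ times the binary entropy of $x/(x+y)$, and we set it to zero on the axes. It is symmetric, increasing in each argument, concave and homogeneous of degree one. The last two properties give superadditivity:
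$$\sum_a\Phi(x_a,y_a)\le\Phi\Big(\sum_ax_a,\sum_ay_a\Big).$$
From $\log(1+t)\le t$, we obtain
$$x\log(1+y/x)\le\Phi(x,y)\le x\big(1+\log(1+y/x)\big).\tag{A.1}$$
In particular, $\Phi(x,y)\ge\Phi(1,y)\ge\log(1+y)$ for $x\ge1$.

Finally, for $x\ge1$ and $y=\log(ex)$,
$$\Phi(x,y)\le2y^2\le Cy\log(1+\sqrt x/y)\le C\Phi(\sqrt x,y).\tag{A.2}$$
The outer inequalities follow from (A.1) and symmetry. The middle one holds because $y^{-1}\log(1+\sqrt x/y)$ is positive and continuous for $x\ge1$, and tends to $1/2$ as $x\to\infty$.

### 2 Proof of Lemma 3.1

For $S'\subseteq\{1,\dots,p\}$, put $g^{S'}=(-1,\beta^{S'})\in\mathbb R^{p+1}$. Let $\mathcal H_{S'}$ be the linear space of symmetric matrices $A$ for which $Ag^{S'}$ vanishes on $S'\cup\{0\}$.

Consider Gaussian environments with covariances $\Sigma\pm tA$, for small $t>0$. A set $S'$ is invariant exactly when the two regressions of $Y$ on $X_{S'}$ have the same coefficients and residual variance. Adding their normal equations shows that common coefficients must equal $\beta^{S'}$. The entry $0$ of $(\Sigma\pm tA)g^{S'}$ is then minus the residual variance. Hence $S'$ is invariant if and only if $A\in\mathcal H_{S'}$.

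We claim that $\mathcal H_S\not\subseteq\mathcal H_{S'}$ whenever $S'\ne S$. Write $\mathbf e_j$ for the coordinate vectors.

* If there is $j\in S'\setminus S$, take $A=\mathbf e_0\mathbf e_j^\top+\mathbf e_j\mathbf e_0^\top$. Then $Ag^S=-\mathbf e_j$, so $A\in\mathcal H_S$. However, $(Ag^{S'})_j=-1$.
* Otherwise there is $j\in S\setminus S'$. Take $A=aa^\top$ with $a=\mathbf e_j+\beta_j^S\mathbf e_0$. Then $Ag^S=0$, whereas $(Ag^{S'})_0=-(\beta_j^S)^2\ne0$.

A real vector space is not a finite union of proper subspaces. So some $A\in\mathcal H_S$ lies in no other $\mathcal H_{S'}$. For this $A$ and all small $t>0$, the model belongs to $\mathcal M$ with $S^*=S$. As $t\to0$, the law of its $n$ observations converges to $\mathbb P_\Sigma$ in total variation. Since $|B|\le p$, both claims follow by taking this limit. □
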